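# Gaussian Approximation of Q-Learning with Gradient Target Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the averaged target of Q-learning with asymmetric gradient target tracking (AGT2-QL) when the data come from one trajectory. In averaged Q-learning, Markovian sampling creates a bias proportional to the step-size, and no polynomial step-size gives a worst-case central limit rate better than $n^{-1/4}$. We show that the gradient update of the target cancels this bias. With step-sizes of order $k^{-1/2}$, any tracking weight, and a unique optimal policy, the normalized error is within $O(n^{-1/2}\log n)$ of its Gaussian limit in Wasserstein distance. Over convex sets, the error is $O(n^{-1/2+\eta})$ for every $\eta>0$. The limiting covariance is that of averaged Q-learning, the sample size need not be known in advance, and $\varepsilon$-greedy exploration is allowed. The same bounds hold for on-policy evaluation with linear features. A three-state example shows that the logarithm is necessary, and that hard, soft, and symmetric target updates all retain the bias.

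## 1 Introduction

A target network is usually refreshed by periodic copying [2] or by soft averaging [3]. Park, Lee, and Lee [1] proposed to train it instead, by gradient descent on its squared distance to the online network at the sampled inputs. They proved convergence of the tabular algorithm, AGT2-QL, under independent sampling. They also noted how close it is to Q-learning with a soft target [4]. The only change is that the target moves at the visited state-action pair rather than at every pair. We ask whether this change has any statistical consequence.

It has a large one when the samples form a trajectory. Consider the average of the first $n$ iterates, and the distance between its normalized error and the limiting Gaussian law. For Q-learning with step-sizes of order $k^{-\rho}$, $1/2<\rho<1$, Liu [5] exhibited a problem on which the Wasserstein distance is at least of order $\max\{n^{1/2-\rho},n^{\rho-1}\}$. The first term is a bias caused by Markovian sampling, and the second is an error in the covariance. The resulting rate $n^{-1/4}$ is sharp up to logarithms. With a simulator that samples all pairs independently at every step, the rate improves to $\widetilde O(n^{-1/2})$ [5].

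We prove that AGT2-QL, without modification, attains the simulator's rate from a single trajectory. The reason is that the online and target updates use the same feature vector. The online estimate therefore drops out of a weighted sum of the two updates. What remains involves only the target, whose next value is fixed before the next state is drawn.

Finally, we extend the result to linear features, show that the rate $n^{-1/2}\log n$ is exact for this algorithm, and show that conventional target updates do not attain it with any step-size exponent $\rho<1$.

## 2 Related works

The closest result is Liu's [5], which assumes a fixed behavior policy. Rubtsov et al. [6] obtain the rate $\widetilde O(n^{-1/6})$ for averaged Q-learning over hyperrectangles. For Markovian linear stochastic approximation, Samsonov et al. [7] obtain $\widetilde O(n^{-1/4})$ for scalar projections in Kolmogorov distance. Zhang and Xie [8] treat higher Wasserstein distances. We improve the dependence on $n$ in [5, 6, 7] by using a different algorithm. We do not track the dependence on the dimension.

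The Markovian bias has been characterized for constant step-sizes in [9, 10, 11]. These works reduce it by Richardson–Romberg extrapolation over runs with different step-sizes. In realizable TD-learning it vanishes if a simulator supplies an independent next state [12]. Lauand and Meyn [13] show that it can spoil averaging when $\rho\le1/2$. Our tabular result covers every $\rho\in(0,1)$.

The proofs use several known tools: summation of the recursion [14], the Poisson equation [15], Chatterjee's resampling approach to Stein's method [16], stability of random matrix products [17], and smoothing over convex sets [18, 19]. As in [5], we first approximate by a Gaussian with the finite-sample covariance. The new ingredient is the cancellation produced by gradient tracking.

## 3 Preliminaries

### 3.1 Markov decision problem

Let $\mathcal S$ and $\mathcal A$ be finite, and put $\mathcal Z=\mathcal S\times\mathcal A$. The transition probabilities are $P(s'|z)$, the rewards are $r(z,s')$, and the discount factor is $\gamma\in[0,1)$. As in [1], $\mathbf 1(s)$ equals $0$ at terminal states and $1$ elsewhere. There need not be any terminal states. If there are, $P$ also describes the restart. The optimal Q-function is the solution of

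$$
Q^*(z)=\sum_{s'}P(s'|z)\big(r(z,s')+\gamma V^*(s')\big),\qquad V^*(s)=\mathbf 1(s)\max_aQ^*(s,a).
$$

For a policy $\pi$, let $(\Pi^\pi Q)(s)=\mathbf 1(s)\sum_a\pi(a|s)Q(s,a)$. We call a policy *ergodic* if the chain that it induces on $\mathcal Z$ is irreducible and aperiodic.

We observe one trajectory $z_k=(s_k,a_k)$, with rewards $r_{k+1}=r(z_k,s_{k+1})$, and write $y_k=(z_k,z_{k+1})$. The law of $z_0$ is arbitrary, and all initial estimates are deterministic. The step-sizes are

$$
\alpha_k=\alpha_0(1+k/k_0)^{-\rho},\qquad \alpha_0,k_0>0,\quad 0<\rho<1. \tag{1}
$$

### 3.2 Distances between distributions

For random vectors $F$ and $G$, define

$$
W_1(F,G)=\sup_{h\ 1\text{-Lipschitz}}|\mathbb Eh(F)-\mathbb Eh(G)|,\qquad
d_c(F,G)=\sup_{U\text{ convex}}|\mathbb P(F\in U)-\mathbb P(G\in U)|.
$$

The second distance covers intervals, hyperrectangles, and ellipsoids. Throughout, $c$ and $C$ are positive constants that may change between occurrences. They may depend on the problem and on all fixed parameters, but not on time indices.

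## 4 Gradient target tracking along a trajectory

For a weight $\beta>0$, AGT2-QL [1] updates the online table $Q^A$ and the target table $Q^B$ by

$$
\begin{aligned}
Q^A_{k+1}(z_k)&=Q^A_k(z_k)+\alpha_k\Big(r_{k+1}+\gamma\mathbf 1(s_{k+1})\max_aQ^B_k(s_{k+1},a)-Q^A_k(z_k)\Big),\\
Q^B_{k+1}(z_k)&=Q^B_k(z_k)+\alpha_k\beta\big(Q^A_k(z_k)-Q^B_k(z_k)\big).
\end{aligned}\tag{2}
$$

All other entries are unchanged.

The same two gradient steps can be used to evaluate a policy $\pi$ with a linear model $Q_\theta(z)=\phi(z)^T\theta$. Put $\psi(s)=\mathbf 1(s)\sum_a\pi(a|s)\phi(s,a)$, $\phi_k=\phi(z_k)$, and $\psi_k=\psi(s_k)$. We call the resulting algorithm AGT2-TD:

$$
\begin{aligned}
\theta^A_{k+1}&=\theta^A_k+\alpha_k\phi_k\big(r_{k+1}+\gamma\psi_{k+1}^T\theta^B_k-\phi_k^T\theta^A_k\big),\\
\theta^B_{k+1}&=\theta^B_k+\alpha_k\beta\,\phi_k\phi_k^T(\theta^A_k-\theta^B_k).
\end{aligned}\tag{3}
$$

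Two properties of (3) drive the analysis. First, adding $\beta^{-1}$ times the second update to the first gives

$$
(\theta^A_{k+1}-\theta^A_k)+\beta^{-1}(\theta^B_{k+1}-\theta^B_k)
=\alpha_k\phi_k\big(r_{k+1}+\gamma\psi_{k+1}^T\theta^B_k-\phi_k^T\theta^B_k\big). \tag{4}
$$

The right-hand side is an ordinary TD increment evaluated entirely at the target. Second, $\theta^B_{k+1}$ is determined before $s_{k+1}$ is drawn.

Ordinary TD-learning has an identity like (4) but lacks the second property. A soft target can have the second property but lacks (4), because its update omits the factor $\phi_k\phi_k^T$.

## 5 Convergence analysis for tabular case

We allow the following behavior. With probability $\varepsilon\in(0,1]$, the action $a_k$ is drawn from a fixed ergodic policy $b_0$. Otherwise it is greedy for $Q^A_k$. The choice $\varepsilon=1$ gives a fixed behavior policy, and a uniform $b_0$ gives $\varepsilon$-greedy exploration.

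Suppose that the optimal policy $\pi^*$ is unique. Let $\mu$ be the stationary distribution on $\mathcal Z$ under $b=\varepsilon b_0+(1-\varepsilon)\pi^*$. Let $\sigma^2(z)$ be the variance of $r(z,s')+\gamma V^*(s')$ for $s'\sim P(\cdot|z)$, and set

$$
\Sigma=(I-\gamma P\Pi^{\pi^*})^{-1}\operatorname{diag}\big(\sigma^2(z)/\mu(z)\big)(I-\gamma P\Pi^{\pi^*})^{-T}.
$$

This is the limiting covariance of averaged Q-learning under $b$ [5].

**Theorem 1.** *Consider AGT2-QL with the behavior above, any $\beta>0$, and step-sizes (1) with $\alpha_0\le\min\{1,1/\beta\}$. Suppose that every state has a unique optimal action. Let $L$ be a matrix with $L\Sigma L^T\succ0$, and put*

$$
F_n=\frac1{\sqrt n}\sum_{k=0}^{n-1}L(Q^B_k-Q^*),\qquad G\sim\mathcal N(0,L\Sigma L^T).
$$

*Then, for all $n\ge2$ and $\eta>0$,*

$$
\begin{aligned}
W_1(F_n,G)&\le C\big(n^{-\rho}+n^{\rho-1}+n^{-1/2}\log n\big),\\
d_c(F_n,G)&\le C_\eta\big(n^{-\rho}+n^{\rho-1}+n^{-1/2+\eta}\big).
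\end{aligned}\tag{5}
$$

*In particular, $\rho=1/2$ gives $W_1(F_n,G)\le Cn^{-1/2}\log n$.*

Appendix C contains the proof. If $\Sigma\succ0$, one may take $L=I$. The theorem applies to the two-state problem on which [5] proves the $n^{-1/4}$ lower bound for Q-learning. Neither the limit nor the exponents depend on $\beta$.

## 6 Convergence analysis for linear case

Now let the trajectory follow a fixed ergodic policy $b$. A bar denotes the stationary mean of a function of $y=(z,z')$, where $z'=(s',a')$. Define

$$
H(y)=\phi(z)\big(\phi(z)-\gamma\psi(s')\big)^T,\qquad
M(y)=\begin{bmatrix}-\phi(z)\phi(z)^T&\gamma\phi(z)\psi(s')^T\\ \beta\phi(z)\phi(z)^T&-\beta\phi(z)\phi(z)^T\end{bmatrix}.
$$

We assume that $\bar M$ is Hurwitz, meaning that its eigenvalues have negative real parts. The next lemma covers the two standard cases. The features are called *tabular* if $\phi(z)$ is the $z$-th basis vector.

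**Lemma 1.** *For every $\beta>0$, the matrix $\bar M$ is Hurwitz if the features are tabular, or if $b=\pi$ and the vectors $\phi(z)$ span the parameter space.*

The Hurwitz property makes $\bar H$ invertible, since $\bar Hv=0$ implies $\bar M(v,v)=0$. Let $\theta^*$ be the TD fixed point, that is, the unique vector for which

$$
\xi(y)=\phi(z)r(z,s')-H(y)\theta^*
$$

has stationary mean zero. Put $\Omega=\lim_n n^{-1}\operatorname{Cov}\big(\sum_{k<n}\xi(y_k)\big)$ and $\Sigma=\bar H^{-1}\Omega\bar H^{-T}$. This $\Sigma$ is the limiting covariance of averaged TD-learning.

**Theorem 2.** *Consider AGT2-TD with step-sizes (1), and suppose that $\bar M$ is Hurwitz. Assume that $\rho\ge1/2$ or that the features are tabular. If $L\Sigma L^T\succ0$, then (5) holds for*

$$
F_n=\frac1{\sqrt n}\sum_{k=0}^{n-1}L(\theta^B_k-\theta^*),\qquad G\sim\mathcal N(0,L\Sigma L^T).
$$

Lemma 1 and Theorem 2 are proved in Appendix B. The features need not represent $Q^\pi$ exactly.

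## 7 Analysis of optimality

Consider a problem with one action and three states, of which states $2$ and $3$ are terminal. State $1$ moves with equal probabilities to state $2$, with reward $1$, or to state $3$, with reward $0$. The transitions $2\to3\to1$ are deterministic and give no reward. Thus the restart takes one step longer after a success.

For every $\gamma$, we have $Q^*(1)=1/2$ and $\mu=(2/5,1/5,2/5)$. Draw $z_0$ from $\mu$, and initialize all table entries at $1$. Let $L$ select state $1$, so that $G\sim\mathcal N(0,5/8)$. Define $F_n$ as in Theorem 1.

**Theorem 3.** *On this problem, with step-sizes as in Theorem 1, the following statements hold.*

*(a) AGT2-QL satisfies $W_1(F_n,G)\ge n^{-1/2}\big(\tfrac\rho4\log n-C\big)$.*

*(b) Keep the first update in (2), but let each $Q^B_k$ be a convex combination of $Q^A_0,\dots,Q^A_k$ with arbitrary deterministic weights. Then*

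$$
W_1(F_n,G)\ge\frac1{10\sqrt n}\sum_{k<n}\alpha_k\ge c\,n^{1/2-\rho}.
$$

Appendix D contains the proof. By part (a), the Wasserstein bound of Theorem 1 at $\rho=1/2$ is exact up to a constant.

Part (b) covers Q-learning itself, and hard and soft updates with any deterministic schedule. It also covers the symmetric algorithm SGT2-QL of [1]. When its two tables start equal, they receive identical updates and both coincide with Q-learning. At $\rho=1/2$, the distance $W_1(F_n,G)$ does not tend to zero for any of these rules.

## 8 Conclusion

Updating the target only where data are observed cancels the leading Markovian bias. As a result, the averaged target satisfies a central limit theorem at a rate close to $n^{-1/2}$, with no increase in asymptotic variance. The analysis does not cover tied optimal actions, replay buffers, or nonlinear networks.

## Appendix A. Basics of normal approximation

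We write $|\cdot|$ for the Euclidean norm of a vector or array, and $\|\cdot\|_p$ for the $L^p$ norm, $2\le p<\infty$. Constants may depend on $p$.

Let $\omega_0,\dots,\omega_n$ be independent, with independent copies $\omega'_0,\dots,\omega'_n$. For a function $f$ of $\omega$, let $f^i$ be its value when $\omega_i$ is replaced by $\omega'_i$. Define $f^{ij}$ similarly. Let $f^{<i}$ be the value when all of $\omega_0,\dots,\omega_{i-1}$ are replaced. Put

$$
\partial_if=f-f^i,\qquad \partial_i^<f=f^{<i}-f^{<i+1},\qquad \partial_{ij}f=f-f^i-f^j+f^{ij}\quad(i\ne j).
$$

Telescoping gives $\operatorname{Cov}(f,g)=\sum_i\mathbb E[g\,\partial_i^<f]$. Exchanging $\omega_i$ and $\omega_i'$ shows that the $i$-th term also equals $-\mathbb E[g^i\partial_i^<f]$. This gives the covariance identity used in [16]:

$$
\operatorname{Cov}(f,g)=\frac12\sum_i\mathbb E[\partial_ig\;\partial_i^<f]. \tag{6}
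$$

We also have

$$
|\operatorname{Cov}(f,g)|\le\sum_i\|\partial_if\|_2\|\partial_ig\|_2,\qquad
\|f-\mathbb Ef\|_p^2\le C\sum_i\|\partial_if\|_p^2. \tag{7}
$$

The first inequality follows from (6). The second follows from Burkholder's inequality, because the Doob martingale of $f$ has increments $\mathbb E[\partial_if\mid\omega_0,\dots,\omega_i]$.

We use two published facts about convex sets. Let $G$ be a centered Gaussian vector of fixed dimension whose covariance has eigenvalues in $[c,C]$. By [20], every convex set $U$ satisfies

$$
\mathbb P\big(\operatorname{dist}(G,\operatorname{bd}U)\le v\big)\le Cv\qquad(v>0). \tag{8}
$$

By the smoothing inequality [18, 19], if $F$ is independent of $G$ and $0<\tau\le1/2$, then

$$
d_c(F,G)\le C\sup_{U\text{ convex}}\big|\mathbb P(\sqrt{1-\tau}F+\sqrt\tau G\in U)-\mathbb P(G\in U)\big|+C\sqrt\tau. \tag{9}
$$

**Lemma 2.** *Let $F=F_n(\omega_0,\dots,\omega_n)$ have fixed dimension and covariance $\Sigma_F\succeq cI$. Suppose that, for every $p$ and $i$,*

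$$
\|\partial_iF\|_p+\sum_{j\ne i}\|\partial_{ij}F\|_p\le Cn^{-1/2}.
$$

*Then $G\sim\mathcal N(\mathbb EF,\Sigma_F)$ satisfies $W_1(F,G)\le Cn^{-1/2}\log n$ and $d_c(F,G)\le C_\eta n^{-1/2+\eta}$ for every $\eta>0$.*

*Proof.* We may assume that $\mathbb EF=0$ and that $n$ is large. By (7), $\Sigma_F\preceq CI$.

**Step 1: Interpolation.** Let $T=\frac12\sum_i\partial_i^<F\,(\partial_iF)^T$. By (6), $\mathbb ET=\Sigma_F$.

Resample the pair $(\omega_j,\omega_j')$. For $i\ne j$, each factor in the $i$-th summand of $T$ changes by a vector distributed as $\partial_{ij}F$. By Hölder's inequality, the change in $T$ has $L^p$ norm at most

$$
\|\partial_jF\|_{2p}^2+\sum_{i\ne j}\|\partial_iF\|_{2p}\|\partial_{ij}F\|_{2p}\le C/n.
$$

Applying (7) to the independent pairs gives $\|T-\Sigma_F\|_p\le Cn^{-1/2}$.

For a test function $h$, put $u_\tau(x)=\mathbb Eh(\sqrt{1-\tau}\,x+\sqrt\tau G)$. Gaussian integration by parts gives

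$$
\frac{d}{d\tau}\mathbb Eu_\tau(F)=\frac{\mathbb E\big[\langle\Sigma_F,\nabla^2u_\tau(F)\rangle-F\cdot\nabla u_\tau(F)\big]}{2(1-\tau)}.
$$

Apply (6) to the second term, and expand $\nabla u_\tau(F)-\nabla u_\tau(F^i)$ to first order. This yields

$$
\Big|\frac{d}{d\tau}\mathbb Eu_\tau(F)\Big|\le\frac{C}{1-\tau}\,\mathbb E\Big[|T-\Sigma_F|\,|\nabla^2u_\tau(F)|+\sum_i|\partial_i^<F|\,|\partial_iF|^2\sup_{[F,F^i]}|\nabla^3u_\tau|\Big], \tag{10}
$$

where $[F,F^i]$ is the segment joining the two points.

**Step 2: Wasserstein distance.** If $h$ is $1$-Lipschitz, then $|\nabla^ju_\tau|\le C(1-\tau)\tau^{-(j-1)/2}$ for $j=2,3$. Hence (10) is at most $Cn^{-1/2}/\tau$. Integrate over $[1/n,1]$, and use $|\mathbb Eu_{1/n}(F)-\mathbb Eh(F)|\le Cn^{-1/2}$. The first claim follows.

**Step 3: Convex sets.** Let $h$ be the indicator of a convex set $U$. Derivatives of the Gaussian density have integral zero, so for $j=2,3$,

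$$
|\nabla^ju_\tau(x)|\le C(1-\tau)\tau^{-3/2}\exp\big(-c\operatorname{dist}(\sqrt{1-\tau}\,x,\operatorname{bd}U)^2/\tau\big).
$$

Fix $\eta<1/8$ and let $\tau\ge\tau_0=n^{-1+8\eta}$. By the moment bounds, all of $|T-\Sigma_F|$, $|\partial_iF|$, and $|\partial_i^<F|$ are at most $n^{-1/2+\eta}$ outside an event whose probability is smaller than any power of $n$. By Hölder's inequality, that event contributes $O(1/n)$ to (10).

On its complement, the derivatives in (10) are smaller than any power of $n$ unless

$$
\operatorname{dist}(\sqrt{1-\tau}F,\operatorname{bd}U)\le2n^\eta\sqrt\tau.
$$

This condition places $F$ in the difference of two nested convex sets. Its probability is therefore at most $2d_c(F,G)+Cn^\eta\sqrt\tau$. This follows from (8) for $\tau\le1/2$, and is trivial otherwise. Thus (10) is at most

$$
Cn^{-1/2+3\eta}\tau^{-3/2}\big(d_c(F,G)+n^\eta\sqrt\tau\big)+C/n.
$$

Integrating over $[\tau_0,1]$ and using (9), we obtain

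$$
d_c(F,G)\le Cn^{-\eta}d_c(F,G)+Cn^{-1/2+4\eta}\log n.
$$

For large $n$, the first term can be absorbed into the left-hand side. Since $\eta$ is arbitrarily small, the second claim follows. ∎

## Appendix B. Proof of Theorem 2

### B.1 Error system and stability

Put $x_k=(x^A_k,x^B_k)=(\theta^A_k-\theta^*,\theta^B_k-\theta^*)$, and abbreviate $g_k=g(y_k)$ for functions $g$ of a transition. Then (3) becomes

$$
x_{k+1}=(I+\alpha_kM_k)x_k+\alpha_k(\xi_k,0). \tag{11}
$$

*Proof of Lemma 1.* For tabular features, let $D$ be the diagonal matrix of stationary probabilities. Then

$$
\bar M=\begin{bmatrix}-D&\gamma DP\Pi^\pi\\ \beta D&-\beta D\end{bmatrix}.
$$

Divide the first block of coordinates by $\lambda=(1+\gamma)/2$, a scaling of the kind used in [1]. Since $\gamma<\lambda<1$, the resulting matrix is strictly row diagonally dominant with negative diagonal. It is therefore Hurwitz.

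For $b=\pi$, let $v_A$ and $v_B$ be the stationary $L^2$ norms of $\phi^Tx^A$ and $\phi^Tx^B$. By Jensen's inequality and stationarity, the $L^2$ norm of $\psi^Tx^B$ is at most $v_B$. Hence, for $x\ne0$,

$$
x^T\operatorname{diag}(I,I/\beta)\bar Mx\le-v_A^2-v_B^2+(1+\gamma)v_Av_B<0.
$$

Lyapunov's criterion completes the proof. ∎

Let $t_k=\sum_{j<k}\alpha_j$ and $\kappa(i,k)=e^{-c|t_k-t_i|}$, where $c$ may decrease from one occurrence to the next. We will repeatedly use

$$
\alpha_i\kappa(i,k)\le C\alpha_k\kappa(i,k),\qquad
\sum_i(\alpha_i+\alpha_k)\kappa(i,k)\le C,\qquad
\sum_me^{-c|m-i|}\kappa(m,k)\le C\kappa(i,k). \tag{12}
$$

The first bound holds because $\log(\alpha_j/\alpha_{j+1})=o(\alpha_j)$. The second follows from the first and comparison with an integral. The third follows from $|t_m-t_i|\le\alpha_0|m-i|$.

Define $\Phi(m,k)=(I+\alpha_{k-1}M_{k-1})\cdots(I+\alpha_mM_m)$, with $\Phi(k,k)=I$. The following estimate is of a known type [17].

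**Lemma 3.** *For every $p$, we have $\|\Phi(m,k)\|_p\le C\kappa(m,k)$ and $\|x_k\|_p\le C$. The first bound also holds when every $M_j$ is replaced by $\bar M$.*

*Proof.* It suffices to consider even $p$. Choose $S\succ0$ with $S\bar M+\bar M^TS=-I$, and put $V(x)=(x^TSx)^{p/2}$. By ergodicity, there is an $\ell$ such that, for all $x$ and $z$,

$$
\sum_{j<\ell}x^TS\,\mathbb E[M_j\mid z_0=z]\,x\le-\ell|x|^2/4.
$$

Since $\alpha_m-\alpha_{m+\ell}=O(\alpha_m^2)$, we have, uniformly over trajectories,

$$
\Phi(m,m+\ell)=I+\alpha_m\sum_{j<\ell}M_{m+j}+O(\alpha_m^2).
$$

Taylor expansion now gives $\mathbb E[V(\Phi(m,m+\ell)x)\mid z_m]\le(1-c\alpha_m)V(x)$ for all large $m$. Iterate over blocks of length $\ell$. The finitely many early steps and the last incomplete block cost a constant factor. The same argument applies to the constant matrix $\bar M$. Finally, unrolling (11) and using (12) bounds $\|x_k\|_p$. ∎

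### B.2 Effect of resampling

Realize the trajectory from independent variables as follows. The variable $\omega_0$ determines $z_0$. For $k\ge1$, the variable $\omega_k$ contains one independent random seed for each pair in $\mathcal Z$, and the seed of $z_{k-1}$ is used to draw $z_k$.

Two chains driven by these seeds move independently until they meet, and agree afterwards. By ergodicity, their meeting time has an exponential tail. Also, $y_k$ does not depend on $\omega_i$ for $i>k+1$. Consequently, every fixed function $g$ satisfies

$$
|\mathbb Eg_k-\bar g|\le Ce^{-ck},\qquad
\|\partial_ig_k\|_p\le Ce^{-c|k-i|},\qquad
\|\partial_{ij}g_k\|_p\le Ce^{-c|k-i|-c|k-j|}. \tag{13}
$$

For the last bound, take the geometric mean of the two upper bounds $2\|\partial_ig_k\|_p$ and $2\|\partial_jg_k\|_p$.

**Lemma 4.** *For every $p$, $i$, and $k$,*

$$
\|\partial_ix_k\|_p\le C\alpha_k\kappa(i,k),\qquad \sum_{j\ne i}\sum_{m\ge0}\|\partial_{ij}x_m\|_p\le C.
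$$

*Proof.* Subtracting two copies of (11) gives

$$
\partial_ix_{m+1}=(I+\alpha_mM_m)\partial_ix_m+\alpha_m\big[(\partial_iM_m)x_m^i+(\partial_i\xi_m,0)\big],\qquad \partial_ix_0=0.
$$

Unroll this recursion. Hölder's inequality, Lemma 3, and (13) give

$$
\|\partial_ix_k\|_p\le C\sum_{m<k}\alpha_m\kappa(m,k)e^{-c|m-i|}.
$$

The first claim follows from (12).

The second difference satisfies the same recursion, with the bracket replaced by

$$
(\partial_iM_m)(x_m^i-x_m^{ij})+(\partial_jM_m)(x_m^j-x_m^{ij})+(\partial_{ij}M_m)x_m^{ij}+(\partial_{ij}\xi_m,0).
$$

Here $x_m^i-x_m^{ij}$ is distributed as $\partial_jx_m$, and likewise with $i$ and $j$ exchanged. Thus the $L^{2p}$ norm of this expression is at most $Cq_m(i,j)$, where

$$
q_m(i,j)=e^{-c|m-i|}\alpha_m\kappa(j,m)+e^{-c|m-j|}\alpha_m\kappa(i,m)+e^{-c|m-i|-c|m-j|}.
$$

By (12), $\sum_{m,j}q_m(i,j)\le C$. Therefore

$$
\sum_{j\ne i}\sum_k\|\partial_{ij}x_k\|_p\le C\sum_{m,j}q_m(i,j)\sum_{k>m}\alpha_m\kappa(m,k)\le C.\qquad∎
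$$

**Lemma 5.** *For every fixed matrix-valued function $g$, we have $|\mathbb E[g_kx_k]|+\|x_k\|_2^2\le C\alpha_k$.*

*Proof.* By (7), (13), and Lemmas 3 and 4,

$$
\mathbb E[g_kx_k]=\bar g\,\mathbb Ex_k+O(\alpha_k).
$$

Apply this with $g=M$ in (11). Since $\bar\xi=0$, we get $\mathbb Ex_{k+1}=(I+\alpha_k\bar M)\mathbb Ex_k+O(\alpha_k^2)$. Lemma 3 and (12) then give

$$
|\mathbb Ex_k|\le C\kappa(0,k)+C\sum_{m<k}\alpha_m^2\kappa(m,k)\le C\alpha_k.
$$

Finally, (7) gives $\|x_k-\mathbb Ex_k\|_2^2\le C\sum_i\alpha_k^2\kappa(i,k)\le C\alpha_k$. ∎

### B.3 Cancellation of the Markovian bias

Let $K$ be the transition matrix of $z_k$. For a function $g$ of a transition, let $\hat g$ solve the Poisson equation

$$
\hat g(z)-(K\hat g)(z)=\mathbb E[g_0\mid z_0=z]-\bar g.
$$

A solution exists by irreducibility, and a constant may be added to each of its entries. The variables

$$
g_k^\circ=g_k-\bar g+\hat g(z_{k+1})-\hat g(z_k)
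$$

have conditional mean zero given $\mathcal F_k=\sigma(z_0,\dots,z_k)$. In particular, $\Omega$ is the stationary mean of $\xi^\circ\xi^{\circ T}$.

Define

$$
X_n=\sum_{k<n}x^B_k,\qquad w_k=x^A_k+\frac{x^B_k}\beta,\qquad
\delta_k=\frac1{\alpha_k}-\frac1{\alpha_{k-1}},\qquad
J_k=(K\hat H)(z_k)\,(x^B_{k+1}-x^B_k).
$$

**Lemma 6.** *We have $\bar HX_n=N_n+R_n$, where $N_n=\sum_{k<n}\zeta_k$ is a martingale with increments*

$$
\zeta_k=\xi_k^\circ-H_k^\circ x^B_k-\big(\hat H(z_{k+1})-(K\hat H)(z_k)\big)(x^B_{k+1}-x^B_k),
$$

*and*

$$
R_n=\Big[\hat H(z_k)x^B_k-\hat\xi(z_k)\Big]_{k=0}^{k=n}+\frac{w_0}{\alpha_0}-\frac{w_n}{\alpha_{n-1}}+\sum_{k=1}^{n-1}\delta_kw_k-\sum_{k<n}J_k. \tag{14}
$$

*Moreover, $J_k=\alpha_kg(z_k)x_k$ for a fixed matrix-valued function $g$. For tabular features, $\hat H$ can be chosen so that $J_k=0$ for all $k$.*

*Proof.* Both $x^B_k$ and $x^B_{k+1}$ are $\mathcal F_k$-measurable, so $\mathbb E[\zeta_k\mid\mathcal F_k]=0$. Expanding the definitions gives

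$$
\zeta_k=\xi_k-(H_k-\bar H)x^B_k-\Big[\hat H(z_j)x^B_j-\hat\xi(z_j)\Big]_{j=k}^{j=k+1}+J_k.
$$

By (4), $\xi_k-H_kx^B_k=(w_{k+1}-w_k)/\alpha_k$. Substitute this, sum over $k<n$, and sum the $w$ terms by parts. This gives (14).

The form of $J_k$ follows from $x^B_{k+1}-x^B_k=\alpha_k\beta\phi_k\phi_k^T(x^A_k-x^B_k)$.

For tabular features, choose the additive constants in column $z$ of $\hat H$ so that column $z$ of $(K\hat H)(z)$ vanishes. Do this for every $z$. Since $x^B_{k+1}-x^B_k$ is supported on coordinate $z_k$, we get $J_k=0$. ∎

**Lemma 7.** *Under the assumptions of Theorem 2,*

$$
|\mathbb EX_n|\le C\log n,\qquad |n^{-1}\operatorname{Cov}(X_n)-\Sigma|\le C(n^{-\rho}+n^{\rho-1}).
$$

*Proof.* **Step 1: Mean.** By Lemmas 5 and 6,

$$
\bar H\,\mathbb EX_n=\sum_{k=1}^{n-1}\delta_k\,\mathbb Ew_k-\sum_{k<n}\mathbb EJ_k+O(1). \tag{15}
$$

Since $0\le\delta_k\le Ck^{\rho-1}$ and $|\mathbb Ew_k|\le C\alpha_k$, the first sum is $O(\log n)$. The second sum vanishes for tabular features. In general, Lemma 5 gives $|\mathbb EJ_k|\le C\alpha_k^2$, so this sum is $O(\log n)$ when $\rho\ge1/2$.

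**Step 2: Covariance of the martingale.** The last term of $\zeta_k$ has $L^2$ norm $O(\alpha_k)$. By Lemma 5, the second moment of $H_k^\circ x^B_k$ is $O(\alpha_k)$. Each entry of $H_k^\circ x^B_k\xi_k^{\circ T}$ has the form $g_kx_k$, so its mean is also $O(\alpha_k)$. Together with (13), this gives $\mathbb E\zeta_k\zeta_k^T=\Omega+O(\alpha_k)$. Hence

$$
\operatorname{Cov}(N_n)=n\Omega+O(n^{1-\rho}).
$$

**Step 3: Covariance of the remainder.** By (12), (13), and Lemmas 3 and 4, the numbers $\|\partial_i(g_kx_k)\|_2$ have bounded sums over $i$ and over $k$, for every fixed $g$. Also, $\|\partial_iw_n\|_2\le C\alpha_n$. Applying these bounds to (14) gives

$$
\|\partial_iX_n\|_2+\|\partial_iR_n\|_2\le C
$$

and

$$
\sum_i\|\partial_iR_n\|_2\le C\Big(1+\frac1{\alpha_n}+\sum_{k=1}^{n-1}(\delta_k+\alpha_k)\Big)\le C(n^\rho+n^{1-\rho}).
$$

By (7), both $\operatorname{Cov}(R_n)$ and $\operatorname{Cov}(X_n,R_n)$ are $O(n^\rho+n^{1-\rho})$. Since $N_n=\bar HX_n-R_n$, the second claim follows from Step 2. ∎

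### B.4 Completion of the proof

Lemma 4 and (12) show that $F_n=n^{-1/2}LX_n$ satisfies the difference bounds of Lemma 2. By Lemma 7, its covariance is uniformly positive definite for large $n$. Lemma 2 therefore compares $F_n$ with $\mathcal N(\mathbb EF_n,\operatorname{Cov}F_n)$.

Near a nondegenerate Gaussian law, the Wasserstein and total variation distances between Gaussians are Lipschitz in the mean and covariance. By Lemma 7, replacing this Gaussian by $G$ costs at most $C(n^{-1/2}\log n+n^{-\rho}+n^{\rho-1})$. Enlarging $C$ covers the remaining values of $n$. ∎

## Appendix C. Proof of Theorem 1

### C.1 Original system

If there is only one action, (2) is the tabular case of (3) and Theorem 2 applies. Otherwise, let

$$
\Delta=\min_s\min_{a\ne\pi^*(s)}\big(Q^*(s,\pi^*(s))-Q^*(s,a)\big)>0.
$$

Put $x_k=(Q^A_k-Q^*,Q^B_k-Q^*)$, and write $|\cdot|_\infty$ for the maximum norm. The condition on $\alpha_0$ makes both updates convex combinations. Hence all table entries stay in any interval $[-B,B]$ that contains the initial entries and satisfies $B\ge\max|r|/(1-\gamma)$.

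**Lemma 8.** *With $\nu=\min\{\rho,1-\rho\}/6$, we have $\mathbb P(|x_k|_\infty\ge\Delta/2)\le Ce^{-ck^\nu}$.*

*Proof.* Write $x_{j+1}=f_j(x_j)+\alpha_j(\xi_j,0)$. Here $\xi_j$ is supported on $z_j$, where it equals $r_{j+1}+\gamma V^*(s_{j+1})-Q^*(z_j)$. It is a bounded martingale difference under any behavior. The map $f_j$ fixes $0$ and changes only two entries:

$$
\begin{aligned}
x^A(z_j)&\mapsto(1-\alpha_j)x^A(z_j)+\alpha_j\gamma\Big(\mathbf 1(s_{j+1})\max_a(Q^*+x^B)(s_{j+1},a)-V^*(s_{j+1})\Big),\\
x^B(z_j)&\mapsto(1-\alpha_j\beta)x^B(z_j)+\alpha_j\beta x^A(z_j).
\end{aligned}
$$

**Step 1: Contraction.** Use the norm $\max\{|x^A|_\infty/\lambda,|x^B|_\infty\}$, with $\lambda=(1+\gamma)/2$. Put $c_0=\min\{1,\beta\}(1-\gamma)/2$. If two inputs are within $v$ in this norm, their two updated entries have weighted differences at most $(1-c_0\alpha_j)v$. Thus every $f_j$ is nonexpansive. A block of steps that ends at time $j$ and visits every pair contracts by the factor $1-c_0\alpha_j$.

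For a suitable $\ell$, every block of $\ell$ steps visits all pairs with conditional probability at least a positive constant, whatever the past. This holds because $b_0$ is ergodic and all actions chosen in the block are exploratory with probability at least $\varepsilon^\ell$. Multiplying over blocks, the Lipschitz constant $\Lambda(m,k)$ of $f_{k-1}\circ\cdots\circ f_m$ satisfies

$$
\mathbb E\Lambda(m,k)\le C\kappa(m,k).
$$

**Step 2: Noise.** For large $k$, let $m$ be the largest index with $t_k-t_m\ge k^\nu$. Then $m\ge k/2$, $t_k-t_m\le k^\nu+1$, and $\sum_{j=m}^{k-1}\alpha_j^2\le Ck^{\nu-\rho}$. Put $S_j=\sum_{i=m}^{j-1}\alpha_i\xi_i$. The maximal Azuma inequality gives

$$
\mathbb P\Big(\max_{m\le j\le k}|S_j|_\infty>k^{-2\nu}\Big)\le Ce^{-ck^{\rho-5\nu}}\le Ce^{-ck^\nu}.
$$

The vectors $v_j=x_j-(S_j,0)$ satisfy $v_{j+1}=f_j(v_j)+O(\alpha_j|S_j|_\infty)$. Outside the event above, nonexpansiveness and $f_j(0)=0$ therefore give

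$$
|x_k|_\infty\le C\Lambda(m,k)+Ck^{-\nu}.
$$

The claim follows from Markov's inequality and $\mathbb E\Lambda(m,k)\le Ce^{-ck^\nu}$. ∎

### C.2 Comparison system

Let $\tilde x_k$ be the error of AGT2-TD with tabular features, evaluated policy $\pi^*$, and the fixed behavior policy $b$. This policy is ergodic because $b\ge\varepsilon b_0$. Use the same initial tables and the same $z_0$. Like $x_k$, the sequence $\tilde x_k$ is bounded.

For this system, $\theta^*=Q^*$ and $\bar H=\operatorname{diag}(\mu)(I-\gamma P\Pi^{\pi^*})$. Its noise is a martingale difference, so $\Omega=\operatorname{diag}(\mu(z)\sigma^2(z))$. Its limiting covariance is therefore the matrix $\Sigma$ of Theorem 1. By Lemma 1 and Theorem 2, the vector $\tilde F_n=n^{-1/2}\sum_{k<n}L\tilde x^B_k$ satisfies (5).

Drive both systems by the seeds of Appendix B.2. Each seed specifies a next state, an exploration coin, and an action drawn from $b_0$. When the coin selects a greedy action, the comparison system uses $\pi^*$ and the original system uses its online table.

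### C.3 Convergence of the original system

Fix a large $k$, and let $m=\lfloor k/4\rfloor$. Consider the following two events.

1. We have $|x_j|_\infty<\Delta/2$ for all $m\le j\le k$.
2. The chains with policy $b$, started from all pairs at time $m$ and driven by the common seeds, have merged by time $2m$.

By Lemma 8 and the exponential tail of the meeting time, both hold with probability at least $1-Ce^{-ck^\nu}$.

On the first event, $\pi^*$ is the greedy policy of both original tables between times $m$ and $k$. During this period, the original system thus follows the same transition rule and the same linear update as the comparison system. If the second event also holds, the two trajectories agree between times $2m$ and $k$. Consequently,

$$
x_k-\tilde x_k=\Phi(2m,k)(x_{2m}-\tilde x_{2m}),
$$

where $\Phi$ belongs to the comparison system. Boundedness and Lemma 3 give $\|x_k-\tilde x_k\|_p\le Ce^{-ck^\nu}$ for every $p$. Summing over $k$, we obtain

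$$
\|F_n-\tilde F_n\|_p\le Cn^{-1/2}.
$$

This transfers the Wasserstein bound from $\tilde F_n$ to $F_n$. For the other bound, enlarge and shrink a convex set by $v=n^{-1/2+\eta}$, and use (8):

$$
d_c(F_n,G)\le d_c(\tilde F_n,G)+Cv+\mathbb P(|F_n-\tilde F_n|>v).
$$

The last term is at most $Cn^{-p\eta}$. Taking $p$ large completes the proof. ∎

## Appendix D. Proof of Theorem 3

Both successors of state $1$ are terminal, so $Q^A_k(1)$ does not depend on the target rule. For $i=1,2,3$, put

$$
u_k(i)=\mathbb E\big[(Q^A_k(1)-\tfrac12)\,\mathbb I\{s_k=i\}\big].
$$

The chain is stationary, so each of the transitions $1\to2$ and $1\to3$ occurs at time $k$ with probability $1/5$. Hence

$$
\begin{aligned}
u_{k+1}(1)&=u_k(3),\\
u_{k+1}(2)&=\tfrac12(1-\alpha_k)u_k(1)+\alpha_k/10,\\
u_{k+1}(3)&=\tfrac12(1-\alpha_k)u_k(1)-\alpha_k/10+u_k(2).
\end{aligned}
$$

Initially, $u_0=(1/5,1/10,1/5)$. Since $\alpha_k$ decreases and $\alpha_0\le1$, induction gives $u_k(1)\ge0$, $u_k(2)\ge\alpha_k/10$, and $u_k(3)\ge0$. Therefore

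$$
\mathbb EQ^A_k(1)-Q^*(1)\ge\alpha_k/10\qquad\text{for all }k. \tag{16}
$$

In both parts, we use $W_1(F_n,G)\ge\mathbb EF_n$.

### D.1 Gradient target tracking

With one action, AGT2-QL is the tabular case of AGT2-TD. Thus (15) holds with $J_k=0$. The first row of $\bar H$ is $(2/5,0,0)$, so

$$
\frac25\,\mathbb EX_n(1)=\sum_{k=1}^{n-1}\delta_k\,\mathbb Ex^A_k(1)+\frac1\beta\sum_{k=1}^{n-1}\delta_k\,\mathbb Ex^B_k(1)+O(1).
$$

The second sum is bounded. This follows by summation by parts from $|\mathbb EX_k|=O(\log k)$, $\delta_k=O(k^{\rho-1})$, and $\delta_k-\delta_{k+1}=O(k^{\rho-2})$. By (16), the first sum is at least

$$
\frac1{10}\sum_{k=1}^{n-1}\Big(1-\frac{\alpha_k}{\alpha_{k-1}}\Big)=\frac\rho{10}\log n+O(1).
$$

Thus $\mathbb EX_n(1)\ge\frac\rho4\log n-C$, which proves part (a).

### D.2 Targets with deterministic weights

Under the rule in part (b), $\mathbb EQ^B_k(1)$ is a convex combination of $\mathbb EQ^A_0(1),\dots,\mathbb EQ^A_k(1)$. By (16) and monotonicity of the step-sizes, it exceeds $Q^*(1)$ by at least $\alpha_k/10$. Summing over $k<n$ and dividing by $\sqrt n$ proves part (b). ∎
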